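# Optimal Accuracy of Distributed Observers for Hölder Quasilinear Systems under Latency and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative state estimation is studied for a jointly observable quasilinear plant whose known nonlinearities are globally Hölder with exponents below one. Each sensor has its own noise bound and its own latency, which is short compared with the observation time. For the class of causal nonlinearities, which may depend on past states, the least worst-case error at a node is determined up to constant factors independent of the noise bounds and latencies. It is given by explicit finite-dimensional fixed-point equations. The lower bound holds for every protocol. The upper bound is attained by an observer that knows the noise bounds and has unrestricted memory and bandwidth. Without perturbations, two structural conditions are necessary and sufficient for exact estimation, and the second involves only the sensors available without latency. When the first holds, the second is also necessary and sufficient for memoryless nonlinearities, and the optimal error for a single memoryless nonlinearity is found in closed form.

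*Key words:* Distributed observer, Hölder condition, fixed-time estimation, latency, minimax accuracy.

## 1 Introduction

A distributed observer lets every node of a sensor network reconstruct a state that no node can observe alone. For linear plants the theory is well developed (Wang and Morse 2018, Han et al. 2019), and it tolerates outdated information (Mitra et al. 2022).

Homogeneity extends exact estimation beyond Lipschitz plants. Bernard et al. (2017) design centralized observers for Hölder triangular forms. Li et al. (2024) design finite- and fixed-time distributed observers for quasilinear plants with Hölder nonlinearities, and prove input-to-state stability. Aldana-López (2026) treats exact distributed differentiators of arbitrary order. These distributed designs assume instantaneous links.

For an unperturbed Lipschitz plant, latency is no obstacle to exactness, because an old state determines the present one. Solutions of a Hölder plant can branch, and a branch that starts after a message has left cannot be reported in it. This raises two questions. When is exact distributed estimation still possible? When it is not, what accuracy can be achieved?

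Optimal accuracy is well understood for differentiators, where it is governed by Landau–Kolmogorov inequalities (Kolmogorov 1949, Levant 2003, Seeber and Haimovich 2026). For Hölder plants, Bernard et al. (2017) and Li et al. (2024) bound the errors of particular observers without latency. We know of no matching upper and lower bounds for general multi-output Hölder plants with noise and latency.

This paper considers jointly observable plants with globally Hölder nonlinearities and latencies that are short compared with the observation time. The results are as follows.

- For causal nonlinearities, which may have memory, Theorem 1 gives the minimax error up to constant factors, uniformly in all noise bounds and latencies. It needs no triangular form, no small Hölder constant and no exponent close to one.
- For the same class without perturbations, Theorem 2 characterizes exact estimation by one condition on all sensors and one on the undelayed sensors. Under the first condition, the second also characterizes exactness for memoryless nonlinearities.
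- Under the first condition and without perturbations, Corollary 1 gives the optimal error for a single vector nonlinearity in closed form, with or without memory.

The optimal observer stores and forwards measurement records, and no finite-dimensional realization is claimed. For memoryless nonlinearities, Theorem 1 is in general only an upper bound, as Section 6.3 shows.

Several tools are classical. The comparison of indistinguishable trajectories comes from set-membership estimation (Milanese and Vicino 1991). The basis exchange in Lemma 2 comes from valuated matroids (Dress and Wenzel 1992, Murota 2000). The use of a causal operator class to obtain a sharp bound follows robust control (Khammash and Pearson 1991).

Section 2 contains preliminaries and Section 3 states the problem. Section 4 develops the underlying linear estimates. Section 5 proves the main results, and Section 6 gives examples.

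*Notation.* $|\cdot|$ is the maximum norm and $\|x\|_t=\sup_{[0,t]}|x|$. Inequalities and maxima of vectors are entrywise, and an empty maximum is $0$. We write $\overline{1,m}=\{1,\dots,m\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $D=d/dt$. Polynomials and rational functions are denoted by $\mathbb R[s]$ and $\mathbb R(s)$. The degree of a rational function is that of its numerator minus that of its denominator. The degree of a vector is the largest degree of its entries. The relation $a\lesssim a'$ means $a\le Ma'$, where $M$ depends only on the matrices, Hölder exponents and Hölder constant of the problem. In lower bounds $M$ may also depend on the observation time $T$. We write $a\asymp a'$ if $a\lesssim a'\lesssim a$.

## 2 Preliminaries

### 2.1 Graphs and Ages of Information

The nodes communicate over a directed graph. Links may have delays and may be available only at certain times, according to a schedule that does not depend on the data.

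Fix a node $i$ and a time $T$. Sensor $j$ has *age* $\tau_j$ if $T-\tau_j$ is the last instant at which a message can leave that sensor and reach node $i$ by time $T$. For constant link delays, $\tau_j$ is the length of a shortest directed path. The sensors of node $i$ have age zero.

Under any protocol, the output of node $i$ at time $T$ is a function of the records of the sensors $j$ on $[0,T-\tau_j]$. Conversely, node $i$ receives these records if every node forwards all it knows.

### 2.2 Subhomogeneous Maps

**Lemma 1.** *Let $\mathcal T:\mathbb R^m_{\ge0}\to\mathbb R^m_{\ge0}$ be monotone, with $\mathcal T(cz)\le c^{\bar\alpha}\mathcal T(z)$ for all $c\ge1$, where $0<\bar\alpha<1$. Then $\mathcal T$ has a greatest fixed point $z^*$, and for $M\ge1$,*
$$z\le M\mathcal T(z)\quad\Longrightarrow\quad z\le M^{1/(1-\bar\alpha)}z^*.$$

**Proof.** The set $\{z:z\le\mathcal T(z)\}$ contains $0$. It is bounded, since $\mathcal T(z)\le\max\{1,|z|\}^{\bar\alpha}\mathcal T(\mathbf 1)$. By the Knaster–Tarski argument, its supremum is the greatest fixed point. If $z\le M\mathcal T(z)$ and $c=M^{1/(1-\bar\alpha)}$, then $z/c\le Mc^{\bar\alpha-1}\mathcal T(z/c)=\mathcal T(z/c)$. ∎

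## 3 Problem Statement

Consider the plant and the scalar sensors
$$\dot x(t)=Ax(t)+Bu(t)+\sum_{k=1}^mE_k\gamma_k(t,x)+E_0q_x(t),\tag{1}$$
$$y_j(t)=c_jx(t)+q_{y,j}(t),\qquad j\in\overline{1,p}.\tag{2}$$
Here $x\in\mathbb R^n$, the input $u$ is known, and $x(0)$ is arbitrary. The perturbations are measurable and satisfy $|q_{x,l}|\le\delta_{x,l}$ and $|q_{y,j}|\le\delta_{y,j}$. The bounds are known and are collected in a vector $\delta\ge0$. They need not be small, so bounded unknown inputs are included. Put $E=(E_1,\dots,E_m)$, and let $C$ have the rows $c_j$.

Each vector nonlinearity $\gamma_k$, called a *channel*, is known. It depends on the path of $x$ over $[0,t]$, and it is bounded and measurable in $t$ along each continuous path. Fix matrices $F_k$, exponents $\alpha_k\in(0,1)$ and a constant $L>0$. The *causal class* $\mathcal H$ consists of all $\gamma$ with
$$|\gamma_k(t,x)-\gamma_k(t,x')|\le L\|F_k(x-x')\|_t^{\alpha_k},\qquad k\in\overline{1,m}.\tag{3}$$
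It includes nonlinearities with delayed arguments. The *memoryless class* $\mathcal H^\circ\subset\mathcal H$ consists of $\gamma_k=\psi_k(t,F_kx(t))$, where $\psi_k$ is continuous and is $\alpha_k$-Hölder with constant $L$ in its second argument.

**Assumption 1.** *The pair $(A,C)$ is observable.*

**Assumption 2.** *$T\ge4n+5$, and the sensors are numbered so that $1>\tau_1\ge\dots\ge\tau_p\ge\tau_{p+1}:=0$.*

Since the time unit is arbitrary, Assumption 2 only asks that all ages be less than $T/(4n+5)$. Both assumptions are in force throughout.

For a matrix $K$, the minimax error of node $i$ in estimating $Kx(T)$ is
$$\mathcal E(K)=\sup_{\gamma\in\mathcal H,\ u}\ \inf_{\mathcal O}\ \sup\,|\mathcal O(y)-Kx(T)|.$$
The infimum is over all functions $\mathcal O$ of the records $y_j|_{[0,T-\tau_j]}$. The inner supremum is over all solutions of (1), (2) with admissible perturbations. The same quantity for $\mathcal H^\circ$ is denoted by $\mathcal E^\circ(K)$, so $\mathcal E^\circ\le\mathcal E$.

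The *first aim* is to determine $\mathcal E(K)$ up to constants that do not depend on $\delta$ or on the ages. The *second aim* is to bound $\mathcal E^\circ(K)$ from below. The *final aim* is to decide when these errors vanish for $\delta=0$.

## 4 Basic Idea of the Accuracy Analysis

Take two solutions that produce the same records. Let $e$, $w=(w_1,\dots,w_m)$ and $\eta$ be the differences of their states, nonlinearities and state perturbations, and put $\xi=(e,w,\eta)\in\mathbb R^r$. What is known about $\xi$ is a list of bounds $|p_l(D)\xi|\le b_l$. The polynomial rows $p_l(s)$ are of four kinds:

- *dynamic rows*, the entries of $(sI-A)e-Ew-E_0\eta$;
- *channel rows*, the entries of $w$;
- *perturbation rows*, the entries of $\eta$;
- *sensor rows*, $c_je$.

These rows form a matrix $P(s)$. For $\nu\in\overline{0,p}$, let $\Sigma_\nu$ consist of all rows except the sensor rows $1,\dots,\nu$. The rows in $\Sigma_\nu$ are constrained on $[0,T-\tau_{\nu+1}]$.

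We first treat $b\ge0$ as given and ask how large $fe$ can be for a constant row $f$. We identify $f$ with $(f,0,0)$.

Each set $J$ of $r-1$ independent rows of $P$ defines a cofactor vector $v_J(s)$, by $\pi v_J=\det\binom{\pi}{P_J}$ for all rows $\pi$. Let $\mathcal C$ be the finite set of these vectors. Write $d_l(v)=\deg(p_lv)$ and $d_f(v)=\deg(fv)$. For $v\in\mathcal C$, the degrees of nonzero products lie in $\overline{0,n}$. For $\lambda\ge1$ and $0<a\le1$ define
$$\varphi^\nu_f(b,\lambda)=\max_{v\in\mathcal C,\ fv\ne0}\ \ \min_{l\in\Sigma_\nu,\ p_lv\ne0}b_l\,\lambda^{d_f(v)-d_l(v)},\tag{4}$$
$$\Phi^\nu_f(b,a)=\sup_{\lambda\ge1/a}\varphi^\nu_f(b,\lambda),\qquad \Phi^\nu_f(b,0)=0.$$
The function $\varphi$ measures motions of duration $1/\lambda$. Slow motions, such as zero dynamics, are measured by
$$\Psi_f(b)=\min\Big\{\max_{l\in U}b_l:\ f\in\operatorname{span}_{\mathbb R[s]}\{p_l:l\in U\}\Big\}.$$
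Finally, put
$$\Theta^0_f(b)=\max\{\Psi_f(b),\Phi^0_f(b,1)\},\qquad\Theta^\nu_f(b)=\Phi^\nu_f(b,\tau_\nu)\quad(\nu\ge1).$$
When $f$ is replaced by a matrix, each function means the maximum over its rows.

By Assumption 1, $\binom{sI-A}{C}$ has a polynomial left inverse, so $\Psi$ is finite. Since $(sI-A)^{-1}$ is strictly proper, every $v$ with $fv\neq0$ has a non-sensor row with $d_l(v)>d_f(v)$. Hence $\varphi\le|b|/\lambda$. It follows that all these functions are finite, continuous, monotone and positively homogeneous of degree one in $b$. Also,
$$\Phi^\nu_f(b,a)\le\Phi^\nu_f(b,a')\le(a'/a)^n\,\Phi^\nu_f(b,a),\qquad0<a\le a'\le1.\tag{5}$$

**Lemma 2.** *Let $b>0$ and $\lambda\ge1$. Among the sets $J\subset\Sigma_\nu$ of $r$ independent rows, choose one that maximizes*
$$\lambda^{\deg\det P_J}\Big/\prod\nolimits_{j\in J}b_j,\tag{6}$$
*and write $f=\sum_{j\in J}g_jp_j$ with $g_j\in\mathbb R(s)$. Then $b_j\lambda^{\deg g_j}\le\varphi^\nu_f(b,\lambda)$ whenever $g_j\ne0$. Moreover, for every $b\ge0$, the value of (4) is unchanged if $v$ ranges over all polynomial vectors.*

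**Proof.** For $v=v_{J\setminus\{j\}}$ we have $g_j=fv/p_jv$. If $l\in\Sigma_\nu$ and $p_lv\ne0$, replacing $j$ by $l$ gives another independent set. By maximality, $b_j\lambda^{-d_j(v)}\le b_l\lambda^{-d_l(v)}$. Multiplying by $\lambda^{d_f(v)}$ gives the first claim.

For any polynomial $v$ with $fv\neq0$, the identity $fv=\sum g_jp_jv$ yields a $j$ with $d_f(v)-d_j(v)\le\deg g_j$. This proves the second claim for $b>0$, and continuity extends it to $b\ge0$. ∎

The next lemma is a Landau–Kolmogorov inequality for the matrix $P$, and the one after it shows that the inequality is sharp. Their constants do not depend on $b$ or $a$. The proofs are in Appendices A and B.

**Lemma 3.** *Let $T'\ge4n+4$. Let $e$ be absolutely continuous, let $w,\eta$ be bounded and measurable, and suppose that $|p_l(D)\xi|\le b_l$ almost everywhere on $[0,T']$ for all $l\in\Sigma_\nu$.*

*(a) For $0<a\le1$ and $t\in[2n+2,T']$, we have $|fe(t)|\lesssim\|fe\|_{t-a}+\Phi^\nu_f(b,a)$.*

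*(b) If $\nu=0$, then $\|fe\|_{T'}\lesssim\Theta^0_f(b)$.*

**Lemma 4.** *(a) For $0<a\le1$ there is a smooth $\xi$, supported in $[-a,a]$, with $|p_l(D)\xi|\le b_l$ for all $l\in\Sigma_\nu$ and $|fe(0)|\gtrsim\Phi^\nu_f(b,a)$.*

*(b) There is a smooth $\xi$ with $|p_l(D)\xi|\le b_l$ on $[-T,T]$ for all $l$, and $|fe(0)|\gtrsim\Theta^0_f(b)$.*

In the nonlinear problem, the bound on $w_k$ depends on the error in $F_kx$. Closing this loop leads to a fixed-point equation.

## 5 Optimal Distributed Estimation

### 5.1 Optimal Accuracy

For $z\in\mathbb R^m_{\ge0}$, let $b(z)$ equal $0$ on the dynamic rows, $z_k^{\alpha_k}$ on the rows of channel $k$, and the corresponding entries of $\delta$ on the other rows. Write $\Theta^\nu_F=(\Theta^\nu_{F_1},\dots,\Theta^\nu_{F_m})$, and likewise for $\Phi$ and $\varphi$.

Put $z^{-1}=0$. For each *level* $\nu\in\overline{0,p}$, let $z^\nu$ be the greatest solution of
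$$z=\max\{z^{\nu-1},\ \Theta^\nu_F(b(z))\}.\tag{7}$$
It exists by Lemma 1 with $\bar\alpha=\max_k\alpha_k$.

The observer is defined as follows. Every node forwards its records. Node $i$ selects any solution $\hat x$ of (1), with admissible perturbations, that reproduces the records it holds. It outputs $K\hat x(T)$. Such a solution exists, since the true one qualifies.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For the causal class, uniformly in $\delta\ge0$ and in the ages,*
$$\mathcal E(K)\asymp\max_{0\le\nu\le p}\Theta^\nu_K\big(b(z^\nu)\big).\tag{8}$$
*The observer above attains the upper bound for all $K$ at once, with constants independent of $T$ and $x(0)$.*

**Proof.** *Upper bound.* Let $\xi$ be the difference between the selected and the true solution, and put $Z^\nu_k=\|F_ke\|_{T-\tau_{\nu+1}}<\infty$. By (3), the rows in $\Sigma_\nu$ are bounded by $\max\{2,L\}\,b(Z^\nu)$ on $[0,T-\tau_{\nu+1}]$. Lemma 3(b), and Lemma 3(a) with $a=\tau_\nu$, give
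$$\|fe\|_{T-\tau_1}\lesssim\Theta^0_f(b(Z^0)),\qquad\|fe\|_{T-\tau_{\nu+1}}\lesssim\|fe\|_{T-\tau_\nu}+\Theta^\nu_f(b(Z^\nu)).\tag{9}$$
The second inequality is trivial when $\tau_\nu=0$.

Applied to the rows of the $F_k$, (9) gives $Z^\nu\lesssim\max\{Z^{\nu-1},\Theta^\nu_F(b(Z^\nu))\}$, with $Z^{-1}=0$. Lemma 1 and induction give $Z^\nu\lesssim z^\nu$. Applied to the rows of $K$, (9) now gives the upper bound.

*Lower bound.* Fix a row $f$ of $K$ and a level $\bar\nu$, with $\tau_{\bar\nu}>0$ if $\bar\nu\ge1$. We construct $\xi$ on $[0,T]$ such that

(i) the dynamic rows vanish, $|\eta_l|\lesssim\delta_{x,l}$, and $|c_je|\lesssim\delta_{y,j}$ on $[0,T-\tau_j]$;

(ii) $|w_k(t)|\lesssim\|F_ke\|_t^{\alpha_k}$ for all $k$ and $t$;

(iii) $|fe(T)|\gtrsim\Theta^{\bar\nu}_f(b(z^{\bar\nu}))$.

*Step 1: level zero.* Apply Lemma 4(b) with $b=b(z^0)$ to a maximizing row of each $F_k$. Apply it also to $f$, and shift this last motion by $T$. Each of the $m+1$ motions makes one scalar value large.

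Combine the motions with independent coefficients uniform on $[-1,1]$. For each of the $m+1$ values, the probability that its modulus falls below $1/(m+2)$ times that of its own motion is at most $1/(m+2)$. Hence some combination $\xi^0$ satisfies
$$|F_ke^0(0)|\gtrsim z^0_k\quad(k\in\overline{1,m}),\qquad|fe^0(T)|\gtrsim\Theta^0_f(b(z^0)).$$
Since $|w^0_k|\lesssim(z_k^0)^{\alpha_k}$, it satisfies (i) and (ii). This completes the construction if $\bar\nu=0$.

*Step 2: levels $\nu=1,\dots,\bar\nu$.* Put $h=2^{-\nu}\tau_\nu$ and $I_\nu=[T-2h,T-h]$. These intervals follow one another without overlap, and $I_\nu\subset[T-\tau_\nu,T]$. Suppose inductively that $\|F_ke\|_t\gtrsim z^{\nu-1}_k$ at the left end of $I_\nu$. We add motions supported in $I_\nu$ so that $\|F_ke\|_t\gtrsim z^\nu_k$ at its right end.

For $0<a\le\tau_\nu$, let $z(a)$ be the greatest solution of
$$z=\max\{z^{\nu-1},\Phi^\nu_F(b(z),a)\}.\tag{10}$$
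Then $z(\tau_\nu)=z^\nu$ and $z(a)\ge z^0$. By (5) and Lemma 1,
$$z(a')\le(a'/a)^{n/(1-\bar\alpha)}z(a),\qquad a\le a'.\tag{11}$$

Divide $I_\nu$ into the pieces $T-2h+[2^{-\kappa-1}h,\,2^{-\kappa}h]$, $\kappa=0,1,\dots$. Divide piece $\kappa$ into $m$ equal parts, of half-length $a_\kappa=2^{-\kappa-2}h/m$. On the $k$th part, add the motion of Lemma 4(a) for $a=a_\kappa$, $b=b(z(a_\kappa))$ and a maximizing row of $F_k$. Choose its sign so that, in this row and at the centre of the part, it is not opposite to $\xi^0$.

By (10) and the inductive hypothesis, $\|F_ke\|_t\gtrsim z_k(a_\kappa)$ for every $k$ at the end of piece $\kappa$, with a constant independent of $\kappa$. Piece $\kappa+1$ precedes piece $\kappa$. Therefore (11) gives, throughout piece $\kappa$,
$$|w_k(t)|\lesssim z_k(a_\kappa)^{\alpha_k}\lesssim z_k(a_{\kappa+1})^{\alpha_k}\lesssim\|F_ke\|_t^{\alpha_k}.$$
Thus (ii) persists. At the end of $I_\nu$ we have $\|F_ke\|_t\gtrsim z_k(a_0)\gtrsim z_k^\nu$, again by (11).

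The added motions have non-overlapping supports and uniformly bounded $w$ and $\eta$. Each $e$-component is the response of the linear dynamics from zero. By dominated convergence, their sum also satisfies the dynamic rows. They respect the perturbation bounds and the bounds of the sensors $j>\nu$. For $j\le\nu$ they vanish on $[0,T-\tau_j]$. Thus (i) persists.

*Step 3: the last motion.* If $\bar\nu\ge1$, add the motion of Lemma 4(a) for $f$ and $\Sigma_{\bar\nu}$, with $a=2^{-\bar\nu}\tau_{\bar\nu}$ and $b=b(z^{\bar\nu})$. Centre it at $T$ and choose its sign as before. It starts after $I_{\bar\nu}$, so (i) and (ii) persist, and (5) gives (iii).

*Step 4: the plant.* Multiply $\xi$ by a small constant. Since $\alpha_k<1$, we may then assume that (i) holds with constant $1$ and (ii) with constant $L$. Take $u=0$ and
$$\gamma_k(t,x)=w_k(t)\min\Big\{1,\frac{\|F_kx\|_t}{\|F_ke\|_t}\Big\}^{\alpha_k},\tag{12}$$
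with value $0$ when the denominator vanishes. By (ii), $\gamma\in\mathcal H$.

The path $x=0$ solves (1) without perturbations. The path $x=e$ solves (1) with $q_x=\eta$, and the noise $q_{y,j}=-c_je$ is admissible on $[0,T-\tau_j]$. Both paths produce zero records. Hence $\mathcal E(K)\ge|fe(T)|/2$, and (iii) completes the proof. ∎

**Remark 1.** The vector $z^\nu$ is the limit of the iteration of (7) started from a large multiple of $\mathbf 1$. If the nonzero ages and noise bounds are powers of one small parameter, the right side of (8) is zero or a power of that parameter. The exponents solve min–max equations like those of discounted games (Shapley 1953), with the $\alpha_k$ as discount factors.

**Remark 2.** The lower bound needs only a time-varying delay in the nonlinearity. In (12) one may replace $\|F_kx\|_t$ by $|F_kx(\theta_k(t))|$, where $\theta_k(t)$ is the first maximizer of $|F_ke|$ on $[0,t]$.

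### 5.2 Memoryless Nonlinearities

A lower bound for the memoryless class follows by using a single time scale.

**Proposition 1.** *Let $\delta=0$, $\nu\ge1$ and $\tau_\nu>0$. Let $\hat z$ be the greatest solution of $z=\varphi^\nu_F(b(z),1/\tau_\nu)$. Then*
$$\mathcal E^\circ(K)\gtrsim\varphi^\nu_K(b(\hat z),1/\tau_\nu).$$

**Proof.** Write $\tau=\tau_\nu$. The substitution $z_k=\tau^{\beta_k}$ removes $\tau$ from the equation. Hence $\hat z_k=\tau^{\beta_k}$ on a set $S$ and $\hat z_k=0$ elsewhere, where $S$ and $\beta$ do not depend on $\tau$. The bound $\varphi\le|b|/\lambda$ gives $|\hat z|<1$, so $\beta_k>0$. We may assume that the claimed lower bound is positive, and write it as $\tau^{\beta_K}$.

Consider the vectors $v\in\mathcal C$ annihilated by all rows of $\Sigma_\nu$ on which $b(\hat z)$ vanishes. For such $v$, let $\sigma(v)$ be the maximum of $d_l(v)+\alpha_k\beta_k$ over $k\in S$ and the rows $l$ of channel $k$ with $p_lv\ne0$. By (4),
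$$\beta_k=\min_v\,[\sigma(v)-\deg F_kv]\quad(k\in S),\qquad\beta_K=\min_v\,[\sigma(v)-\deg Kv].$$

Put $\xi_v=v(D)\,t_+^{\sigma(v)}$, where $t_+=\max\{t,0\}$. Its entries are finite sums of powers of $t_+$. The exponents are at least $\alpha_k\beta_k$ in $w_k$, and they exceed $1$ in $e$. Thus $\xi_v$ is a classical solution of the dynamic rows. It has $\eta=0$, $w_k=0$ for $k\notin S$, and $c_je=0$ for $j>\nu$.

In a generic linear combination of the $\xi_v$, the lowest powers in $F_ke$ and $Ke$ do not cancel. So on some fixed interval $(0,t_0]$,
$$|w_k|\lesssim t^{\alpha_k\beta_k},\qquad|F_ke|\gtrsim t^{\beta_k}\quad(k\in S),\qquad|Ke|\gtrsim t^{\beta_K}.$$
After multiplication by a small constant, $|w_k(t)|\le L|F_ke(t)|^{\alpha_k}$ holds pointwise. Shift the motion so that it starts at $T-\min\{\tau,t_0\}$, and define
$$\psi_k(t,\zeta)=w_k(t)\min\{1,|\zeta|/|F_ke(t)|\}^{\alpha_k},$$
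with value $0$ where $w_k(t)=0$. This function is continuous and Hölder with constant $L$. As in Step 4, the solutions $0$ and $e$ produce the same records, and $|Ke(T)|\gtrsim\tau^{\beta_K}$. ∎

### 5.3 Exact Estimation

For a set $S$ of channels, let $E_S=(E_k)_{k\in S}$ and $W_S(s)=(sI-A)^{-1}E_S$. Let $\mathcal V^*(S)$ be the weakly unobservable subspace of $(A,E_S,C)$, that is, the set of states from which some input keeps the output at zero. Every zero-output solution stays in $\mathcal V^*(S)$, and every point of $\mathcal V^*(S)$ lies on a smooth zero-output solution (Trentelman et al. 2001). Let $C_{\rm loc}$ consist of the rows $c_j$ of age zero. Consider two conditions, with ranks taken over $\mathbb R(s)$.

**(G)** Every nonempty $S$ contains a $k$ with $F_k\mathcal V^*(S)=0$.

**(L)** Every nonempty $S$ contains a $k$ with $\operatorname{rank}\binom{C_{\rm loc}}{F_k}W_S=\operatorname{rank}C_{\rm loc}W_S$.

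The equality in (G) is strong functional observability, for which Darouach (2026) gives a rank test. Both properties of $k$ pass to smaller sets containing $k$. Hence each condition can be checked by starting with all channels and repeatedly deleting one that has the property. It holds exactly when all channels get deleted. For (G), this procedure is in the spirit of the cascade of Bernard et al. (2017).

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\delta=0$. Then $\mathcal E(I_n)=0$ if and only if (G) and (L) hold. If (G) holds, then $\mathcal E^\circ(I_n)=0$ if and only if (L) holds.*

**Proof.** Whether $\Psi$, $\varphi$ or $\Phi$ is positive depends only on the support of $b$. Let $U_\nu(S)$ be the set of rows of $\Sigma_\nu$ on which $b(\mathbf 1_S)$ vanishes.

First, $\Psi_f(b(\mathbf 1_S))>0$ if and only if $f$ is outside the $\mathbb R[s]$-span of $U_0(S)$. By the duality recalled in Appendix B, this means that $fe\not\equiv0$ for some smooth solution of $\dot e=Ae+E_Sw$, $Ce=0$. Equivalently, $f\mathcal V^*(S)\ne0$.

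Second, $\varphi^\nu_f(b(\mathbf 1_S),\lambda)>0$ if and only if some polynomial vector is annihilated by $U_\nu(S)$ but not by $f$, by Lemma 2. Equivalently, $fW_S$ is outside the $\mathbb R(s)$-span of the rows $c_jW_S$, $j>\nu$. For $\nu=0$ this implies $\Psi_f>0$. In particular, (G) implies (L) when all ages are zero.

Third, suppose $z^{\nu-1}=0$. Then $z^\nu\ne0$ if and only if some nonempty $S$ satisfies $\Theta^\nu_{F_k}(b(\mathbf 1_S))>0$ for all $k\in S$. Indeed, the support of a nonzero fixed point is such a set. Conversely, for such a set and small $\varepsilon>0$,
$$\Theta^\nu_F(b(\varepsilon\mathbf 1_S))\ge\varepsilon^{\bar\alpha}\Theta^\nu_F(b(\mathbf 1_S))\ge\varepsilon\mathbf 1_S,$$
so $z^\nu\ge\varepsilon\mathbf 1_S$. The same argument applies to $\hat z$ in Proposition 1.

Consequently $z^0=0$ is equivalent to (G). Among the levels with $\tau_\nu>0$, the last has the fewest sensors, namely $C_{\rm loc}$. So all $z^\nu$ vanish if and only if (G) and (L) hold. In that case (8) is zero. Otherwise, the first nonzero $z^\nu$ and (8) give $\mathcal E(F_k)>0$ for some $k$, and hence $\mathcal E(I_n)>0$.

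If (G) holds and (L) fails, then $\hat z\ne0$ at the last level with $\tau_\nu>0$. Proposition 1 gives $\mathcal E^\circ(F_k)\gtrsim\hat z_k>0$ for some $k$. The remaining implication follows from $\mathcal E^\circ\le\mathcal E$. ∎

Condition (L) contains no delayed sensor. If it fails, no number of remote sensors restores exactness, however small their positive latency. For an unstructured nonlinearity ($m=1$, $E_1=F_1=I_n$), it requires $\operatorname{rank}C_{\rm loc}=n$.

For one channel, write $F=F_1$, $\alpha=\alpha_1$ and $W=(sI-A)^{-1}E$. Let $\rho_\nu$ be the minimum of $\deg w-\deg FWw$ over the polynomial vectors $w$ with $FWw\ne0$ and $c_jWw=0$ for all $j>\nu$. If there is no such vector, put $\rho_\nu=\infty$ and $\tau_\nu^\infty=0$.

**Corollary 1.** *Let Assumptions 1 and 2 and condition (G) hold, with $m=1$ and $\delta=0$. Then*
$$\mathcal E^\circ(I_n)\asymp\mathcal E(I_n)\asymp\max_{1\le\nu\le p}\tau_\nu^{\,1+\alpha\rho_\nu/(1-\alpha)}.$$

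**Proof.** By Lemma 2, $\varphi^\nu_F(b(z),\lambda)=z^\alpha\lambda^{-\rho_\nu}$ if $\rho_\nu<\infty$, and it is zero otherwise. Also $\varphi^\nu_{I_n}(b(z),\lambda)\le z^\alpha/\lambda$. Equality holds if $\rho_\nu<\infty$, because $w$ can be taken in a complement of $\ker E$, and then $\deg w=\deg Ww+1$.

Condition (G) gives $z^0=0$, so $z^\nu=\max_{1\le\kappa\le\nu}\tau_\kappa^{\rho_\kappa/(1-\alpha)}$. Since $\tau_\nu\le\tau_\kappa$ for $\kappa\le\nu$, Theorem 1 gives the upper bound. Proposition 1 with $\hat z=\tau_\nu^{\rho_\nu/(1-\alpha)}$ gives the lower bound. ∎

## 6 Examples

### 6.1 On the Plant of Li et al.

Li et al. (2024) simulate the plant
$$\dot x_1=x_2,\qquad\dot x_2=x_3+0.02\,|x|_2^{0.1},\qquad\dot x_3=u,$$
where $|\cdot|_2$ is the Euclidean norm. Nodes 1 and 2 measure multiples of $x_3$. Node 3 measures $x_2$ and $3x_1+2x_2+2x_3$.

Take $\delta=0$ and the class with $E=(0,1,0)^\top$, $F=I_3$ and $\alpha=0.1$. Condition (G) holds because $\operatorname{rank}C=3$. Here $W=(s^{-2},s^{-1},0)^\top$, so (L) holds at node 3 and fails at nodes 1 and 2 when the links have latency. Node 3 can therefore be exact. By Corollary 1, the optimal error of each other node is of order $\tau^{10/9}$, where $\tau$ is its latency from node 3.

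The obstruction occurs for this very plant. With $u=0$, the zero solution coexists with one that leaves the origin at time $T-\tau$ and keeps $x_3=0$. The latter is a limit of solutions with $x_2(T-\tau)\downarrow0$, and comparison gives $x_2(T)\ge(0.018\,\tau)^{10/9}$. Nodes 1 and 2 cannot distinguish the two.

### 6.2 On Interconnected Plants

Let $\dot x_k=\gamma_k(t,x)$, $k\in\overline{1,n}$, where $F_k$ selects the coordinates in a set $N_k$ and all exponents equal $\alpha$. Draw an arc $l\to k$ when $l\in N_k$. Let sensor $k$ measure $x_k$, and let $\delta=0$.

For the coordinate $x_l$, (4) equals $z_l^\alpha/\lambda$ if $l\le\nu$ and zero otherwise. Hence $z^\nu$ first becomes nonzero when $\{1,\dots,\nu\}$ contains a directed cycle. Its largest entry is then $\tau_\nu^{1/(1-\alpha)}$, attained on the cycle, and later levels do not increase it. Theorem 1 and Proposition 1 give
$$\mathcal E^\circ(I_n)\asymp\mathcal E(I_n)\asymp\Big(\max_{\text{cycles}}\ \min_{k\in\text{cycle}}\tau_k\Big)^{1/(1-\alpha)}.$$
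Only the freshest sensor on each cycle matters. A node can be exact precisely when its undelayed sensors form a feedback vertex set. Such sets play a related role in the long-time behaviour of dissipative networks (Fiedler et al. 2013).

### 6.3 On the Role of Memory

Consider
$$\dot x_1=x_2,\qquad\dot x_2=x_3+\gamma(t,x),\qquad\dot x_3=q_x,\qquad y=x_1+q_y,$$
with $Fx=x_2$, $\alpha<1/2$, $|q_x|\le1$, $|q_y|\le\varepsilon\le1$ and no latency. Let $Kx=x_3$.

Up to factors, the cofactor vectors annihilated by the dynamic rows have $(e_1,e_3)=(1,s^2)$, $(1,0)$ and $(0,1)$. The first two give $z^0=\max\{\varepsilon^{2/3},\varepsilon^{1/(2-\alpha)}\}$. The first and third then give
$$\mathcal E(K)\asymp\max\{\varepsilon^{1/3},(z^0)^\alpha\}=\varepsilon^{\alpha/(2-\alpha)}.$$

The memoryless class is strictly easier. Take two solutions with the same record and $e_3(T)=h>0$. By Theorem 1, $h$ is small when $\varepsilon$ is. On $[T-h/4,T]$ we have $e_3\ge h/2$, so $\dot e_2\ge h/4$ whenever $|e_2|\le a:=(h/4L)^{1/\alpha}$. Thus $e_2$ crosses this band at most once, in time at most $8a/h=o(h)$. It therefore stays on one side of the band for a time at least $h/10$. Since $|e_1|\le2\varepsilon$, we obtain $ah/10\le4\varepsilon$. Hence $\mathcal E^\circ(K)\lesssim\varepsilon^{\alpha/(1+\alpha)}=o(\mathcal E(K))$ as $\varepsilon\to0$.

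## 7 Conclusion

For jointly observable quasilinear plants with causal Hölder nonlinearities and short latencies, the best accuracy of distributed estimation has been determined up to constant factors. Without perturbations, exactness requires a structural condition on the undelayed sensors of each node, even for memoryless nonlinearities. Two questions remain open: the optimal error of the memoryless class with noise or with general interacting channels, and whether finite-dimensional observers can attain (8).

## Appendix A

We prove Lemma 3. By continuity in $b$, assume $b>0$. By mollification and continuity of $e$, assume that $\xi$ is smooth. Products of kernels denote convolutions, and $\|\cdot\|_{\rm TV}$ is the total variation norm.

*Filters.* Let $\chi$ be a monic polynomial, of degree $N$, divisible by every nonzero $r\times r$ minor of $P$. Let $g$ be the causal fundamental solution of $\chi(D)$. For $a\le1$ and each $j\ge0$, we have $|g^{(j)}|\lesssim a^{N-1-j}$ on $(0,2a]$. Take a smooth $\vartheta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\mathrm{Id}$ the Dirac measure, define
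$$G_a(t)=\vartheta(t/a)g(t),\qquad H_a=\chi(D)G_a,\qquad\Lambda_a=\mathrm{Id}-H_a.$$
The kernels $G_a$ and $H_a$ are supported in $[0,2a]$. The kernel $\Lambda_a$ is smooth and supported in $[a,2a]$. By the Leibniz rule,
$$\|D^jG_a\|_{\rm TV}\lesssim a^{N-j}\ \ (j\le N),\qquad\|D^j\Lambda_a\|_{\rm TV}\lesssim a^{-j}\ \ (j\ge0),\qquad\|H_a\|_{\rm TV}\lesssim1.$$
Let $Q$ be a fixed polynomial of degree $N+d$, and let $0<a'\le a\le1$. In each monomial of $Q(D)$, apply up to $N$ derivatives to $G_a$ and the rest to $\Lambda_{a'}$. This gives
$$\|Q(D)G_a\Lambda_{a'}\|_{\rm TV}\lesssim\max\{a^{-d},a'^{-d}\},\qquad\|Q(D)G_a\|_{\rm TV}\lesssim a^{-d}\ \text{ if }d\le0.\tag{13}$$

*Frequency bands.* The logarithm of (6) is affine in $\log\lambda$, with slope in $\overline{0,n}$. So there are points $1/a=\lambda_0<\dots<\lambda_{\bar\kappa}$, with $\bar\kappa\le n$, such that a single set $J$ is maximizing on each band $[\lambda_\kappa,\lambda_{\kappa+1}]$ and on the last band $[\lambda_{\bar\kappa},\infty)$. Put $a_\kappa=1/\lambda_\kappa$ and $\Lambda_{a_{\bar\kappa+1}}=\mathrm{Id}$. Telescoping gives
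$$H_a=\sum_{\kappa=0}^{\bar\kappa}H_{a_0}\cdots H_{a_\kappa}\Lambda_{a_{\kappa+1}}.\tag{14}$$
Each summand is supported in $[0,2n+2]$.

Fix a band and write $f=\sum_{j\in J}g_jp_j$ for its maximizing set. By Cramer's rule, the $Q_j=\chi g_j$ are polynomials, and they belong to a fixed finite family. We have
$$H_{a_\kappa}\Lambda_{a_{\kappa+1}}(fe)=\sum_{j\in J}\big(Q_j(D)G_{a_\kappa}\Lambda_{a_{\kappa+1}}\big)\big(p_j(D)\xi\big).$$
By Lemma 2, $b_j\lambda^{\deg g_j}\le\Phi^\nu_f(b,a)$ throughout the band. On the unbounded band this forces $\deg g_j\le0$. Hence (13) bounds every term by a constant times $\Phi^\nu_f(b,a)$. There are at most $n+1$ bands, so (14) gives
$$|H_a(fe)(t)|\lesssim\Phi^\nu_f(b,a),\qquad t\in[2n+2,T'].$$

*Conclusion.* We have $fe=\Lambda_a(fe)+H_a(fe)$ and $|\Lambda_a(fe)(t)|\lesssim\|fe\|_{t-a}$. This proves (a).

For (b), take $a=1$ and write $f=\sum_{l\in U}u_lp_l$, where $U$ attains $\Psi_f(b)$ and the polynomials $u_l$ are fixed for each $U$. Then
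$$|\Lambda_1(fe)|=\Big|\sum_{l\in U}\big(u_l(D)\Lambda_1\big)\big(p_l(D)\xi\big)\Big|\lesssim\Psi_f(b).$$
This proves (b) on $[2n+2,T']$. Time reversal replaces $P(s)$ by $P(-s)$ and changes neither $\Phi$ nor $\Psi$. It gives the same bound on $[0,T'-2n-2]$, and the two intervals cover $[0,T']$. ∎

## Appendix B

We prove Lemma 4. If the claimed lower bound is zero, take $\xi=0$.

(a) Choose $\lambda\ge1/a$ with $\varphi^\nu_f(b,\lambda)\ge\Phi^\nu_f(b,a)/2$, and a maximizing $v$ in (4). Let $\omega$ be smooth, supported in $(-1,1)$, and equal to $t^{d_f(v)}$ near $0$. Put
$$\xi(t)=\mu\,v(D)[\omega(\lambda t)],\qquad\mu=c\min_{l\in\Sigma_\nu,\ p_lv\ne0}b_l\lambda^{-d_l(v)}.$$
Since $\lambda\ge1$, we have $|p_l(D)\xi|\lesssim\mu\lambda^{d_l(v)}$ whenever $p_lv\neq0$. So the constraints hold for a small constant $c$. At $t=0$ only the leading term of $fv$ contributes, and $|fe(0)|\gtrsim\mu\lambda^{d_f(v)}=c\,\varphi^\nu_f(b,\lambda)$.

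(b) By (a), it suffices to attain $\Psi_f(b)>0$. We use a standard consequence of the Smith form (see Polderman and Willems 1998): a row $f$ annihilates every smooth solution on $\mathbb R$ of the equations $p_l(D)\xi=0$, $l\in U$, if and only if $f$ lies in the $\mathbb R[s]$-span of these rows.

The row $f$ is outside this span for $U=\{l:b_l<\Psi_f(b)\}$. So there is a smooth solution $\xi_U$ with $f\xi_U\not\equiv0$, and after a shift $f\xi_U(0)\ne0$. Fix one for each of the finitely many possible sets $U$. All rows outside $U$ have $b_l\ge\Psi_f(b)$. Hence $\xi=c\,\Psi_f(b)\,\xi_U$ has the required properties for a small constant $c$ depending on $T$. ∎

## References

Aldana-López, R. (2026). Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250.

Bernard, P., Praly, L. and Andrieu, V. (2017). Observers for a non-Lipschitz triangular form. *Automatica* 82, 301–313.

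Darouach, M. (2026). Strong functional observability and strong functional detectability: applications to functional observer design for systems with unknown inputs. arXiv:2611.27296.

Dress, A. and Wenzel, W. (1992). Valuated matroids. *Advances in Mathematics* 93, 214–250.

Fiedler, B., Mochizuki, A., Kurosawa, G. and Saito, D. (2013). Dynamics and control at feedback vertex sets I. *Journal of Dynamics and Differential Equations* 25, 563–604.

Han, W., Trentelman, H. L., Wang, Z. and Shen, Y. (2019). A simple approach to distributed observer design for linear systems. *IEEE Transactions on Automatic Control* 64, 329–336.

Khammash, M. and Pearson, J. B. (1991). Performance robustness of discrete-time systems with structured uncertainty. *IEEE Transactions on Automatic Control* 36, 398–412.

Kolmogorov, A. N. (1949). On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *American Mathematical Society Translations* 4.

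Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control* 76, 924–941.

Li, M., Polyakov, A., Wang, S. and Zheng, G. (2024). Homogeneous distributed observers for quasilinear systems. arXiv:2407.05763.

Milanese, M. and Vicino, A. (1991). Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. *Automatica* 27, 997–1009.

Mitra, A., Richards, J. A., Bagchi, S. and Sundaram, S. (2022). Distributed state estimation over time-varying graphs: exploiting the age-of-information. *IEEE Transactions on Automatic Control* 67.

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

Polderman, J. W. and Willems, J. C. (1998). *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer.

Seeber, R. and Haimovich, H. (2026). Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.

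Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences* 39, 1095–1100.

Trentelman, H. L., Stoorvogel, A. A. and Hautus, M. (2001). *Control Theory for Linear Systems*. Springer.

Wang, L. and Morse, A. S. (2018). A distributed observer for a time-invariant linear system. *IEEE Transactions on Automatic Control* 63, 2123–2130.
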